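# WHICH FUNCTIONS OF LINEAR FORMS HAVE NO SPURIOUS LOCAL MINIMA ON THE SPHERE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all continuous functions $f$ of $m$ variables such that, for every choice of $m$ independent linear forms in $n>m$ variables, $f$ of these forms has no spurious local minimum on the Euclidean unit sphere. Apart from two elementary conditions, each nonempty sublevel set below $f(0)$ must cast from the origin a shadow of one of three types: a convex set, two opposite convex sets, or a region $\{q\ge 1\}$ with $q$ a quadratic form on a subspace. In particular, a polynomial of odd degree has this property if and only if it is quasi-convex. For homogeneous $f$ that is either twice continuously differentiable or negative off the origin, we also compute the worst ratio between the global minimum and a negative local minimum. For the maximization of a norm, this ratio is exactly the 2-uniform convexity constant. For an odd-degree form it is infinite, unless the form is a power of a linear form.

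## 1. Introduction

Local methods solve a non-convex problem reliably only if it has no *spurious* (i.e., non-global) local minimizer. We study this property for the problem

$$f^*(\ell)=\min_{\mathbf x}\{\,f(\ell\,\mathbf x):\ \mathbf x\in\mathbb S^{n-1}\},\tag{1.1}$$

where $f:\mathbb R^m\to\mathbb R$ is continuous, $n>m$, and the rows of $\ell\in\mathbb R^{m\times n}$ are linearly independent. Lasserre [5] reduced (1.1) to a problem on the unit ball of $\mathbb R^m$. He also identified two classes of functions for which (1.1) has no spurious local minimizer:

- quasi-convex polynomials of odd degree;
- nonnegative, positively homogeneous functions.

Both conditions bear on $f$ alone, so the conclusion holds whatever the linear forms are. The same is true of convex functions and of quadratic forms. Call $f$ **universally benign** if (1.1) has no spurious local minimizer for any $n>m$ and any $\ell$ of rank $m$. These examples have little in common, which raises the question: *what are all the universally benign functions?*

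To our knowledge this question has not been considered. The closest works [6, 7] treat a form on one fixed sphere. They give spectral criteria and several families without spurious local minima, and [7] shows that such forms fill a set with nonempty interior in every odd degree $d\ge3$. Levin, Kileel and Boumal [8] fix a parametrization and let the cost vary, whereas we fix the cost and let the parametrization vary. The exceptional role of quadratic costs has been noted for linear networks in [11]. Approximation guarantees for local maxima of quadratic functions on products of spheres appear in [9].

**Contribution.** We answer the question for all continuous $f$.

• Theorem 2.4 gives a necessary and sufficient condition. It shows that at each level below $f(0)$ only two mechanisms exist: convexity of a shadow (up to the symmetry $y\mapsto-y$), and an eigenvalue problem. Asking for the property only for almost all $\ell$ yields no further function.

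• The geometric core is Theorem 2.3. It classifies the closed sets on which, for every inner product, a point locally nearest to the origin is nearest. No smoothness is assumed.

• In odd degree, the first class of [5] contains all universally benign polynomials (Corollary 2.7). In even degree we list all universally benign forms (Corollary 3.1). The list contains non-convex forms such as $y_1^d+\cdots+y_{m-1}^d-y_m^d$.

• For positively homogeneous $f$ that is $C^2$ where it is negative, or is negative off the origin, we determine how bad a negative local minimum can be (Theorem 3.3). For instance, if $1<p\le2$, every local maximum of $\|\ell\,\mathbf x\|_p$ on the sphere is at least $\sqrt{p-1}$ times the global one, and this constant is optimal.

Theorem 2.3 is an analogue of Motzkin's theorem on nearest points [10], in which the point is fixed and the metric varies. Its proof borrows two classical ideas. One is the connectedness argument behind Banchoff's two-piece property [3]. The other is the recognition of quadratic forms from plane sections, as in Jordan and von Neumann [4].

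## 2. Main

### 2.1. Notation, definitions and preliminaries

A *plane* is a two-dimensional linear subspace, and a *ray* is a set $\{tv:t\ge0\}$ with $v\ne0$. For a subspace $W$, let $\delta_W$ be the squared Euclidean distance to $W$, and write $\delta_a:=\delta_{\mathbb Ra}$. For a positive definite quadratic form $Q$ (written $Q\succ0$), let $E_Q:=\{y:Q(y)\le1\}$.

The first lemma is the reduction of [5], stated for local minimizers. It is an instance of the openness criterion of [8].

**Lemma 2.1.** *Let $Q(y)=y^T(\ell\ell^T)^{-1}y$. Then $\ell(\mathbb S^{n-1})=E_Q$, and $\mathbf x$ is a local minimizer of (1.1) if and only if $\ell\,\mathbf x$ is a local minimizer of $f$ on $E_Q$. For each $n>m$, every $Q\succ0$ arises in this way.*

*Proof.* In suitable orthonormal coordinates, $\ell(u,v)=Lu$ with $L=(\ell\ell^T)^{1/2}$ and $(u,v)\in\mathbb R^m\times\mathbb R^{n-m}$. For each unit vector $e$, the map $Lu\mapsto(u,\sqrt{1-\|u\|^2}\,e)$ is a continuous right inverse of $\ell$ on $E_Q$. Every point of the sphere lies in the image of one of these maps, and the assertions follow. □

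A closed set $C\subset\mathbb R^m$ is **benign** if, for every $Q\succ0$, every local minimizer of $Q$ on $C$ is global. A **split** of $C$ consists of $Q\succ0$, $r>0$, and a partition of $C\cap\{Q\le r\}$ into nonempty compact sets $A,B$ with $\min_AQ<\min_BQ$.

**Lemma 2.2.** *Let $C$ be closed.*

*(i) $C$ is benign if and only if it has no split.*

*(ii) If $C$ is benign, so is $C\cap W$ for every subspace $W$.*

*(iii) If $C$ is benign, $0\notin C$ and $Q\succ0$, then the image of $C\cap E_Q$ in projective space is connected (possibly empty).*

*Proof.* (i) In a split, a minimizer of $Q$ on $B$ is a spurious local minimizer on $C$. Conversely, let $b$ be a spurious local minimizer of $Q$ on $C$, and put $Q'=Q+\varepsilon\delta_b$. For small $\varepsilon>0$, the point $b$ does not minimize $Q'$ on $C$, and it is isolated in $C\cap\{Q'\le Q'(b)\}$. Take $B=\{b\}$.

(ii) Let $(Q,r,A,B)$ be a split of $C\cap W$. Choose disjoint compact neighborhoods $N_A,N_B$ of $A,B$ with $Q>\min_AQ$ on $N_B$. As $t\to\infty$, the compact sets $C\cap\{Q+t\delta_W\le r\}$ decrease to $A\cup B$. For large $t$ they lie in $N_A\cup N_B$, which gives a split of $C$.

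(iii) Otherwise $C\cap E_Q$ is the union of two nonempty compact sets $A,B$ with disjoint images. We may assume that $A$ contains a minimizer $a$ of $Q$ on $C$. Choose disjoint compact neighborhoods $N_A,N_B$ of $A,B$ with $N_B\cap\mathbb Ra=\emptyset$. Choose $r>1$ with $C\cap\{Q\le r\}\subset N_A\cup N_B$, and then $\varepsilon>0$ with $Q':=Q+\varepsilon\delta_a\le r$ on $B$. Since $Q'>Q'(a)$ on $C\cap N_B$, the sets $N_A,N_B$ split $C\cap\{Q'\le r\}$. □

### 2.2. Main result

The **shadow** of a closed set $C\not\ni0$ is the closed set

$$\operatorname{sh}(C):=\{ty:\ y\in C,\ t\ge1\}.$$

We distinguish three types of shadows $S$:

- **(I)** $S$ is convex.
- **(II)** $S=K\cup(-K)$, where $K$ is closed and convex.
- **(III)** $S=\{y\in V:q(y)\ge1\}$, where $q$ is a quadratic form on a subspace $V$ and is positive definite on some plane of $V$.

**Theorem 2.3.** *A nonempty closed set $C\subset\mathbb R^m$ is benign if and only if it meets every ray in a connected (possibly empty) set, and either $0\in C$ or $\operatorname{sh}(C)$ is of type (I), (II) or (III).*

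The proof is given in §5.1. For $c<f(0)$, put $S_c:=\operatorname{sh}(\{f\le c\})$.

**Theorem 2.4.** *For a continuous $f:\mathbb R^m\to\mathbb R$, the following are equivalent.*

*(i) $f$ is universally benign.*

*(ii) For some $n>m$, Problem (1.1) has no spurious local minimizer for a dense set of matrices $\ell\in\mathbb R^{m\times n}$.*

*(iii) The following three conditions hold:*

- *(a) every local minimizer of $f$ on $\mathbb R^m$ is global;*
- *(b) $f$ is quasi-convex on every ray;*
- *(c) for every $c<f(0)$, the set $S_c$ is empty or of type (I), (II) or (III).*

*Proof.* By Theorem 2.3, (b) and (c) together say that all sublevel sets of $f$ are benign. We use Lemma 2.1 throughout. Clearly (i) implies (ii).

(ii)⇒(iii). Suppose that (iii) fails. It suffices to find a nonempty open set of centered ellipsoids on which $f$ has a spurious local minimizer. If (a) fails, take all ellipsoids whose interior contains a given spurious local minimizer and a given better point.

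Otherwise some $C=\{f\le c\}$ has a split $(Q,r,A,B)$. After lowering $r$ and rescaling $Q$, we may assume that $r=\min_BQ=1$. Pick $b\in B$, and $a\in A$ with $Q(a)<1$. Let $N$ be a compact neighborhood of $B$ disjoint from $A$. For some $\varepsilon>0$ we have $f>c+\varepsilon$ on the compact set $\partial N\cap E_Q$. Choose $t<1$ so close to $1$ that

$$a\in tE_Q,\qquad tb\in N,\qquad f(tb)<c+\varepsilon .$$

Let $E$ be any centered ellipsoid with $tE_Q\subset E\subset\operatorname{int}E_Q$. A minimizer of $f$ on $N\cap E$ does not lie on $\partial N$, so it is a local minimizer on $E$. Its value exceeds $c\ge f(a)$, because $C\cap N\cap E\subset B\cap E=\emptyset$. Hence it is spurious.

(iii)⇒(i). Let $y$ be a local minimizer of $f$ on $E_Q$, with value $c$. Suppose first that $y$ is a limit of points $z\in\operatorname{int}E_Q$ with $f(z)\le c$. Those close to $y$ are local minimizers of $f$ on $\mathbb R^m$ with value $c$, so $c=\min f$ by (a).

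In the other case, $Q(y)=1$ and $y$ is a local minimizer of $Q$ on the benign set $\{f\le c\}$. It is then a global one, so $f>c$ on $\operatorname{int}E_Q$, and $f\ge c$ on $E_Q$. □

**Remark 2.5.** A nonnegative homogeneous function of positive degree satisfies (a) and (b), and (c) is vacuous. This recovers the second class of [5]. The proof also shows that if $f$ is not universally benign, then a Gaussian matrix $\ell$ produces a spurious local minimizer with positive probability.

### 2.3. The polynomial case

For a polynomial, all levels have the same type.

**Theorem 2.6.** *Let $f$ be a universally benign polynomial. Then at least one of the following holds:*

*(i) $S_c$ is convex for every $c<f(0)$;*

*(ii) $f$ is even, and every nonempty $S_c$ is of type (II);*

*(iii) $f=\phi\circ q$ for a quadratic form $q$ and a univariate polynomial $\phi$.*

*Proof.* Note that $f=c$ at the first point of $S_c$ on any ray.

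Suppose that $S_{c_0}$ is of type (III). For $c_0<c<f(0)$, the set $S_c$ has interior points and contains an ellipse centered at $0$. The ellipse excludes types (I) and (II). Hence $S_c=\{q_c\ge1\}$ for a quadratic form $q_c$ on $\mathbb R^m$, and

$$f\big(\pm v/\sqrt{q_c(v)}\big)=c\qquad\text{whenever }q_c(v)>0 .$$

Let $f_k$ denote the homogeneous components of $f$. Averaging over the two signs gives the polynomial identity

$$\sum_{j=0}^Df_{2j}\,q_c^{\,D-j}=c\,q_c^{\,D},$$

where $f_{2D}$ is the top nonzero even component. Here $D\ge1$, since $c\ne f(0)$. Thus $q_c$ divides $f_{2D}$, and infinitely many $q_c$ are positive multiples of a single form $q$.

Consequently the polynomials $t\mapsto f(tv)$, for $q(v)=1$, agree at infinitely many $t$. They are therefore all equal, and they are even because $q(-v)=q(v)$. This proves (iii).

Now suppose that no level is of type (III), and that $S_{c_0}$ is of type (II). Then $S_c$ is of type (II) for all $c\in(c_0,f(0))$. Fix $c_1$ in this interval and $v$ in the nonempty open set $\{f<c_1\}$. For each $c\in(c_1,f(0))$, the functions $f(tv)$ and $f(-tv)$ first reach the value $c$ at the same $t>0$. So they agree for infinitely many $t$, and $f$ is even. Every nonempty $S_c$ is then symmetric, hence of type (II). □

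**Corollary 2.7.** *A polynomial $f$ of odd degree is universally benign if and only if $f(y)=\phi(\xi\cdot y)$ for a vector $\xi$ and a monotonic polynomial $\phi$, that is, if and only if $f$ is quasi-convex.*

*Proof.* The last equivalence is in [1], and sufficiency is [5, Corollary 2.9]. Let $f$ be universally benign, of odd degree $d$. By Theorem 2.6, every $S_c$ is convex.

The recession cone $R$ of $S_c$ is closed, convex, and contains $\{f_d<0\}$. Since $f_d$ is odd, $R\cup(-R)=\mathbb R^m$, and so $R$ contains a half-space. As $0\notin S_c$, it follows that $S_c=\{y:\xi_c\cdot y\ge1\}$ for some $\xi_c$. These half-spaces are nested, so the $\xi_c$ are positive multiples of one vector $\xi$.

We have $f=c$ on the boundary of $S_c$. As in the previous proof, the polynomial $t\mapsto f(tv)$ is therefore the same for all $v$ with $\xi\cdot v=1$, and $f(y)=\phi(\xi\cdot y)$. Finally, $\phi$ is unbounded below, so by (a) it has no local minimizer. Being of odd degree, it is monotonic. □

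## 3. The homogeneous case

Let $f$ be continuous and positively homogeneous of degree $d>0$. Then (b) is automatic, and the sets $S_c=\{f\le c\}$, $c<0$, are dilates of one another. Every local minimizer of $f$ on $\mathbb R^m$ is a zero of $f$. So if $f$ takes a negative value, (a) says that every zero of $f$ is a limit of points of $\{f<0\}$.

**Corollary 3.1.** *A form $f$ of even degree $d\ge2$ is universally benign if and only if one of the following holds:*

*(i) $f\ge0$;*

*(ii) $f=-q^{d/2}$, where $q$ is a quadratic form, positive semidefinite if $4$ divides $d$;*

*(iii) $\{f<0\}=\Gamma\cup(-\Gamma)$ for a nonempty open convex cone $\Gamma$ on which $(-f)^{1/d}$ is concave, and every zero of $f$ lies in the closure of $\{f<0\}$.*

*Proof.* Let $f$ be universally benign and not nonnegative. Then $\{f\le-1\}$ is symmetric and has interior points. If it is of type (III), it equals $\{q\ge1\}$, and homogeneity gives (ii).

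Otherwise it equals $K\cup(-K)$. The cone $\Gamma=\bigcup_{t>0}tK$ is convex. It is open, being the part of $\{f<0\}$ on one side of a hyperplane through $0$ that misses $K$. By homogeneity, convexity of $K$ is equivalent to concavity of $(-f)^{1/d}$ on $\Gamma$. This gives (iii).

Conversely, (i) and (iii) imply (a)–(c). In case (ii), Problem (1.1) has the same local and global minimizers as the eigenvalue problem of minimizing $-q(\ell\,\mathbf x)$. □

**Example 3.2.** Let $P$ be a form of even degree $d\ge4$. Then *$f(t,y)=P(y)-t^d$ is universally benign if and only if $P$ is convex.*

Indeed, if $P$ is convex then $P^{1/d}$ is a seminorm. So $\{f\le-1\}=\{|t|\ge(1+P(y))^{1/d}\}$ is of type (II), and $f$ has no local minimizer.

Conversely, apply Corollary 3.1. In case (ii), comparing the coefficients of $t^{d-1}$ and $t^{d-2}$ gives $P=0$. In case (iii), $f$ cannot be negative on a whole punctured plane, so $P\ge0$. Then $\pm\Gamma=\{t>P(y)^{1/d}\}$, and $P$ is convex.

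This has two consequences.

- For $m\ge2$ and $d\ge3$, a signed sum of powers $\sum_{j=1}^m\varepsilon_jy_j^d$ with $\varepsilon_j=\pm1$ is universally benign exactly when $d$ is even and at most one $\varepsilon_j$ is negative.
- Deciding convexity of quartic forms is NP-hard [1], so deciding whether a quartic form is universally benign is NP-hard. In each fixed odd degree the question is decidable in polynomial time, by Corollary 2.7 and [1].

### 3.1. The worst local minimum

Assume now that $m\ge2$ and that $f$ takes a negative value. Put $\gamma:=\max\{-f,0\}^{1/d}$ and

$$\kappa(f):=\sup\left(\frac{f^*(\ell)}{f(\ell\,\mathbf x)}\right)^{2/d}\in[1,\infty].$$

The supremum is over all $n>m$, all $\ell$ of rank $m$, and all local minimizers $\mathbf x$ of (1.1) with $f(\ell\,\mathbf x)<0$.

**Theorem 3.3.** *(i) If $f$ is $C^2$ on $\{f<0\}$, then, with the convention $1/0=\infty$,*

$$\kappa(f)=\sup_{f(a)<0,\ f(y)<0}\ \frac{\gamma(y)^2}{(\nabla\gamma(a)\cdot y)^2+\gamma(a)\max\{y^T\nabla^2\gamma(a)\,y,\ 0\}}.\tag{3.1}$$

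*(ii) If $f<0$ on $\mathbb R^m\setminus\{0\}$, then $\kappa(f)$ is the least finite $\kappa>0$ such that*

$$\frac{\gamma(a+y)^2+\gamma(a-y)^2}{2}\ \ge\ \gamma(a)^2+\frac{\gamma(y)^2}{\kappa}\qquad\forall\,a,y\in\mathbb R^m,\tag{3.2}$$

*and $\kappa(f)=\infty$ if there is none.*

The proof is given in §5.2. When $\gamma$ is a norm, the square root of the least $\kappa$ in (3.2) is the *2-uniform convexity constant* of Ball, Carlen and Lieb [2].

**Corollary 3.4.** *For any norm on $\mathbb R^m$, $m\ge2$, the supremum over $n>m$ and $\ell$ of the ratio between the global maximum and a local maximum of $\|\ell\,\mathbf x\|$ on $\mathbb S^{n-1}$ is the 2-uniform convexity constant of the norm. For the vector $p$-norm, and for the Schatten $p$-norm on square matrices of size at least two, it equals $(p-1)^{-1/2}$ if $1<p\le2$, and it is infinite if $p=1$ or $p>2$.*

*Proof.* Apply Theorem 3.3(ii) to $f=-\|\cdot\|$. For $1<p\le2$, it is proved in [2] that both norms satisfy (3.2) with $\kappa=1/(p-1)$. For the lower bounds, use two coordinates (or two diagonal entries) and let $t\to0$. Take $a=(1,1)$, $y=(t,-t)$ if $p\le2$, and $a=(1,0)$, $y=(0,t)$ if $p>2$. □

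### 3.2. Odd-degree forms

For odd-degree forms there is no intermediate behavior between the best and the worst.

**Corollary 3.5.** *Let $f\ne0$ be a form of odd degree $d$ in $m\ge2$ variables. If $f$ is the $d$-th power of a linear form, then $\kappa(f)=1$. Otherwise $\kappa(f)=\infty$.*

*Proof.* The first claim follows from Corollary 2.7. In the second case the real root $(-f)^{1/d}$ is nonlinear on some plane $W$. Let $\Sigma$ be a component of $W\cap\{f<0\}$. It is a sector of angle at most $\pi$, and $\gamma$ vanishes on its boundary.

Suppose that $\gamma$ is convex on $\Sigma$. As $\gamma>0$ on $\Sigma$, the sector must be a half-plane. By sublinearity, $\gamma$ is then invariant under translations along the boundary line, hence linear on $\Sigma$. By oddness $(-f)^{1/d}$ is linear on $W$, a contradiction.

The Hessian of $\gamma|_W$ has rank at most one. So it is negative semidefinite and nonzero on an open subsector. There, the line $W\cap\nabla\gamma(a)^\perp$ is not constant in $a$, since otherwise $\gamma|_W$ would be locally linear. For some $a$ this line is therefore not one of the finitely many zero lines of $f|_W$, and it contains a point $y$ with $f(y)<0$. At $(a,y)$ the denominator in (3.1) vanishes. □

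## 4. Conclusion

We have classified the continuous functions for which Problem (1.1) has no spurious local minimizer for any choice of independent linear forms. Each level below $f(0)$ is governed either by a convex shadow, possibly doubled by symmetry, or by an eigenvalue problem. For homogeneous functions that are $C^2$ or negative off the origin, the worst negative local minimum is given by an exact formula.

The hypothesis $n>m$ is used throughout. For $n=m$ the feasible set is the boundary of an ellipsoid, and the classification for that case is not addressed here.

## 5. Appendix

### 5.1. Proof of Theorem 2.3

**Sufficiency.** Let $a$ be a local minimizer of $Q$ on $C$. As $C$ meets rays in connected sets, $a$ is the first point of $C$ on its ray. If $0\in C$, then $a=0$ and we are done.

Otherwise let $S=\operatorname{sh}(C)$, and suppose that $t_ky_k\to a$ with $y_k\in C$ and $t_k\ge1$. Every limit point of $(y_k)$ lies in $C\cap[0,a]=\{a\}$. Hence $Q(t_ky_k)\ge Q(y_k)\ge Q(a)$ for large $k$, so $a$ is a local minimizer of $Q$ on $S$.

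In types (I) and (II), $a$ is global because $Q$ is convex and even. In type (III), $a$ is a local maximizer of the Rayleigh quotient $q/Q$ on $V$, hence a global one.

**Necessity.** Let $C$ be benign. If $C$ had a gap on a ray, the first point after the gap would be a spurious local minimizer on the corresponding line. This contradicts Lemma 2.2(ii).

Assume from now on that $0\notin C$. Put $T:=\operatorname{sh}(C\cup(-C))$ and

$$g(y):=\sup\big(\{0\}\cup\{t>0:\ y/t\in T\}\big),\qquad G:=g^2 .$$

The function $g$ is even, positively homogeneous of degree one, and upper semicontinuous. Moreover $T=\{g\ge1\}$, and $g\le M\|\cdot\|$ for some $M$. A line $\mathbb Ry$ meets $C\cap E_Q$ exactly when $G(y)\ge Q(y)$. So Lemma 2.2(ii)–(iii) gives:

(∗) *For every plane $W$ and every $Q\succ0$ on $W$, the set $\{G\ge Q\}$ is connected in the projective line of $W$.*

Call a plane **elliptic** if the restriction of $G$ to it is a positive definite quadratic form.

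**Step 1.** *If $g(a)=g(b)=1$ and $a,b$ do not span an elliptic plane, then exactly one of the segments $[a,b]$, $[a,-b]$ lies in $T$.*

This is clear if $b=\pm a$. Otherwise define $Q_\rho(sa+tb)=s^2+2\rho st+t^2$ for $-1<\rho<1$. Let $J_+$ (resp. $J_-$) be the set of $\rho$ such that $G\ge Q_\rho$ on $\{st\ge0\}$ (resp. on $\{st\le0\}$). Both sets are closed in $(-1,1)$. Also, $[a,\pm b]\subset T$ if and only if $J_\pm=(-1,1)$.

The set $\{G\ge Q_\rho\}$ contains $a$ and $b$. By (∗) it contains one of the two projective arcs joining them. Thus $J_+\cup J_-=(-1,1)$, and it remains to show that $J_+\cap J_-=\emptyset$.

If $\rho$ lies in both sets, then $u:=G-Q_\rho$ is nonnegative on the plane and vanishes at $a$ and $b$. The plane is not elliptic, so $u(e)>0$ for some $e=s_0a+t_0b$. Replacing $b$ by $-b$ if necessary, assume that $s_0t_0>0$. Put $R=s^2+4st+t^2$. For small $\varepsilon>0$, the set $\{u\ge\varepsilon R\}$ contains $e$ and $a-b$, but neither $a$ nor $b$. This contradicts (∗) for $Q_\rho+\varepsilon R$, and proves Step 1.

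If $g(a)=g(b)=1$ and $[a,b]\subset T$, then $g(sa+tb)\ge s+t$ for all $s,t\ge0$. Together with the strict triangle inequality in an elliptic plane, Step 1 therefore gives the following criterion. For $g(a),g(b)>0$,

$$a,b\ \text{span an elliptic plane}\iff\max\{g(a+b),\,g(a-b)\}<g(a)+g(b).\tag{5.1}$$

**Step 2.** *If no plane is elliptic, then $T=K\cup(-K)$, where $K$ is a convex component of $T$.*

By Step 1 and homogeneity, for all $a,b\in T$ at least one of $[a,b]$, $[a,-b]$ lies in $T$. If $\|a-b\|<2/M$, the midpoint of $[a,-b]$ is not in $T$, so $[a,b]\subset T$. Thus $T$ is locally convex.

The Tietze–Nakajima theorem [12] states that a closed, connected, locally convex subset of $\mathbb R^m$ is convex. So any component $K$ of $T$ is convex. For every $b\in T$, one of $\pm b$ is joined to $K$ by a segment in $T$, hence lies in $K$.

**Step 3.** *If $W$ is elliptic and $g(y)>0$, then $y$ and some $w\in W$ span an elliptic plane.*

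Normalize $g(y)=1$. Let $\Omega$ be the ellipse $W\cap\{g=1\}$, and let $\Omega_+$ be the closed set of $w\in\Omega$ with $[y,w]\subset T$. If the claim fails, Step 1 shows that $\Omega$ is the disjoint union of $\Omega_+$ and $-\Omega_+$. This is impossible, since $\Omega$ is connected.

**Step 4.** *Let $U$ be a subspace, and suppose that $g|_U$ is continuous at two points $a,b\in U$ that span an elliptic plane $W$. Then $G=\max\{q,0\}$ on $U$ for some quadratic form $q$.*

In this step all neighborhoods are taken in $U$. By (5.1) and upper semicontinuity, any $a'$ near $a$ and any $b'$ near $b$ span an elliptic plane. Choose a basis $b_1,\dots,b_k$ of $U$ near $b$, and let $z_1,\dots,z_k$ be the corresponding coordinates.

For $z$ near $a$, the function $t\mapsto G(z+tb_i)$ is a quadratic polynomial with leading coefficient $G(b_i)$. Hence $G(z)-\sum_iG(b_i)z_i^2$ is affine in each coordinate on a box around $a$, and so it is a polynomial there. By homogeneity, $G$ coincides near $a$ with a quadratic form $q$.

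Let $O$ be the set of points near which $G=q>0$. We claim:

(∗∗) *If a plane $W'\subset U$ meets $O$ and $q\succ0$ on $W'$, then $G=q$ on $W'$.*

Indeed, take independent $z,z'\in O\cap W'$ very close to each other. Then $g(z+z')=\sqrt{q(z+z')}<g(z)+g(z')$, and $g(z-z')\le M\|z-z'\|$ is small. By (5.1), $W'$ is elliptic. On $W'$ the quadratic forms $G$ and $q$ agree on an open set, hence everywhere.

The forms $G|_W$ and $q|_W$ agree near $a$, so $q\succ0$ on $W$. If $w\in W\setminus\mathbb Ra$, then $q\succ0$ on $\operatorname{span}(a,w')$ for all $w'$ near $w$, and (∗∗) gives $w\in O$. Thus $W\setminus\{0\}\subset O$. Now let $y\in U$.

- If $q(y)>0$, choose a nonzero $w\in W$ that is $q$-orthogonal to $y$. Then (∗∗) applies to $\operatorname{span}(y,w)$, and $G(y)=q(y)$.
- If $G(y)>0$, Step 3 provides an elliptic plane $\operatorname{span}(y,w)$ with $w\in W$. On it the quadratic forms $G$ and $q$ agree near $w$, so again $G(y)=q(y)$.

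This proves Step 4.

**Step 5.** *If some plane $W$ is elliptic, then $T$ is of type (III).*

Let $V\supset W$ be a subspace of maximal dimension on which $G$ is the positive part of a quadratic form. We must show that $T\subset V$.

Suppose that $y\in T\setminus V$. By Step 3, $y$ and some $w_0\in W$ span an elliptic plane. The function $g|_V$ is continuous and $g$ is upper semicontinuous. So by (5.1), $\operatorname{span}(y,w)$ is elliptic for all $w\in V$ near $w_0$. For these $w$ and all real $t$, the parallelogram identity reads

$$G(w+ty)=2G(w)+2t^2G(y)-G(w-ty).$$

The right-hand side is lower semicontinuous in $(w,t)$, and the left-hand side is upper semicontinuous. Hence the restriction of $g$ to $V\oplus\mathbb Ry$ is continuous at $w_0$ and at $w_0+y$. These two points span an elliptic plane, so Step 4 contradicts the maximality of $V$.

**Step 6.** *The set $S=\operatorname{sh}(C)$ is of type (I), (II) or (III).*

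Suppose first that $T=K\cup(-K)$ as in Step 2. The sets $K$ and $-K$ are closed, disjoint, and stable under dilations by $t\ge1$. It suffices to show that if $C$ meets $K$, then $K\subset S$; the same argument applies to $-K$.

For any $Q\succ0$, a minimizer of $Q$ on $C\cap K$ is a local minimizer on $C$. Its value is therefore $\min_CQ=\min_TQ=\min_KQ$. So the unique minimizer of $Q$ on $K$ belongs to $C$.

Let $y$ be in the relative interior of $K$. The point $a=y/g(y)$ lies on the relative boundary of $K$. So there is a linear form $\xi$ with $\xi\ge\xi(a)$ on $K$ and $\xi(y)>\xi(a)$. As $y=g(y)a$ with $g(y)\ge1$, we have $\xi(a)>0$, and we normalize $\xi(a)=1$. Then $a$ is the minimizer on $K$ of the positive definite form

$$z\mapsto\xi(z)^2+\|z-\xi(z)a\|^2 .$$

Thus $a\in C$ and $y\in S$. Since $S$ is closed, $K\subset S$.

Suppose next that $T=\{y\in V:q(y)\ge1\}$ is of type (III). Every point of $\{q=1\}$ lies in a plane $W\subset V$ on which $q\succ0$. It suffices to show that $C$ contains the ellipse $\Omega=W\cap\{q=1\}$, for then $S=T$. Use $q$ as the Euclidean structure of $W$.

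The closed set $D=C\cap\Omega$ satisfies $D\cup(-D)=\Omega$. If $D\ne\Omega$, then near a boundary point of $D$ we find $z\in\Omega\setminus D$ and $b\in D$ with $b\cdot z>0$. Note that $-z\in C$. Put $Q=q+\delta_z$ on $W$. Then $Q(b)<2$, while $Q\ge2$ on $C\cap W\cap z^\perp$.

The line $z^\perp$ therefore divides $C\cap W\cap\{Q\le Q(b)\}$ into two compact sets. One contains $-z$, where $Q=1$. The other contains $b$, and $Q>1$ on it because $z\notin C$. This is a split of $C\cap W$, contrary to Lemma 2.2. □

### 5.2. Proof of Theorem 3.3

Say that a quadratic form $Q$ on a subspace **touches** at $a$ if $Q(a)=\gamma(a)^2>0$ and $Q\ge\gamma^2$ near $a$ in that subspace.

By Lemma 2.1 and homogeneity, negative local minimizers of (1.1) correspond to positive local maxima of $\gamma^2/Q$. So $\kappa(f)$ is the supremum of $\gamma(y)^2/Q(y)$ over all $y\ne0$ and all $Q\succ0$ on $\mathbb R^m$ that touch somewhere. We first show that planes suffice:

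$$\kappa(f)=\sup\Big\{\frac{\gamma(y)^2}{Q(y)}:\ W\text{ a plane},\ \ Q\succeq0\text{ on }W\text{ touches somewhere},\ \ y\in W,\ \gamma(y)>0\Big\}.\tag{5.2}$$

The inequality "$\le$" follows by restricting to a plane through $y$ and the touching point.

For the converse, assume that $\kappa(f)<\infty$, and let $Q\succeq0$ on $W$ touch at a unit vector $a$. Extend $Q+\varepsilon\delta_a$ from $W$ to a form $\tilde Q\succ0$ on $\mathbb R^m$, and put $Q_t=\tilde Q+t\delta_W$. Let $N$ be a closed spherical cap around $a$, so small that $\gamma^2<\tilde Q$ on $(N\cap W)\setminus\{a\}$. Let $\mu_t\ge1$ be the maximum of $\gamma^2/Q_t$ on $N$, attained at $a_t$.

As $t\to\infty$, every limit point of $a_t$ lies in $N\cap W$ and satisfies $\gamma^2\ge\tilde Q$. Hence $a_t\to a$ and $\mu_t\to1$. For large $t$, the form $\mu_tQ_t$ touches at $a_t$ in $\mathbb R^m$, so $\gamma^2\le\kappa(f)\mu_tQ_t$. Restricting to $W$ and letting $t\to\infty$, then $\varepsilon\to0$, proves (5.2).

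(i) Let $a\in W$ with $f(a)<0$. Let $\xi$ be the differential of $\gamma|_W$ at $a$, and let $\eta\ne0$ be a linear form on $W$ with $\eta(a)=0$. By Euler's identity, $\xi(a)=\gamma(a)$, and there is $\beta\in\mathbb R$ with

$$\gamma(a)\,y^T\nabla^2\gamma(a)\,y=\beta\,\eta(y)^2\qquad\forall y\in W .$$

Taylor's formula and homogeneity give $\gamma^2=\xi^2+\beta\eta^2+o(\eta^2)$ near $a$ in $W$. A form that touches at $a$ has the same value and gradient there as $\gamma^2$, so it equals $\xi^2+\lambda\eta^2$ for some $\lambda$. Such a form is positive semidefinite and touches if $\lambda>\max\{\beta,0\}$, and only if $\lambda\ge\max\{\beta,0\}$. The infimum of its value at $y$ is thus the denominator in (3.1), and (5.2) gives the result.

(ii) Suppose that (3.2) holds and that $Q\succ0$ touches at $a$. For small $t>0$,

$$Q(a)+t^2Q(y)=\frac{Q(a+ty)+Q(a-ty)}2\ \ge\ \gamma(a)^2+\frac{t^2\gamma(y)^2}{\kappa}.$$

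Hence $\gamma^2\le\kappa Q$, and $\kappa(f)\le\kappa$.

Conversely, let $\kappa:=\kappa(f)<\infty$. By continuity it suffices to prove (3.2) for independent $a,y$. Let $W$ be their span, and put $\psi(t)=\gamma(a+ty)>0$.

The function $\psi$ is convex. Otherwise, raising a suitable chord gives an affine function that dominates $\psi$ near some point and equals it there. This function is $t\mapsto\xi(a+ty)$ for a linear form $\xi$ on $W$, and $\xi^2$ touches. Since $\gamma>0$ on $\ker\xi\setminus\{0\}$, (5.2) gives $\kappa=\infty$, a contradiction.

Now suppose that (3.2) fails. Then for some $\lambda$ with $0<\lambda<\gamma(y)^2/\kappa$, the function $\psi(t)^2-\lambda t^2$ lies strictly above its chord over $[-1,1]$ at $t=0$. Raising this chord, we get a quadratic polynomial $\pi$ with leading coefficient $\lambda$ such that $\pi\ge\psi^2$ on $[-1,1]$, with equality at some $t_0\in(-1,1)$.

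Let $\alpha$ be a supporting affine function of $\psi$ at $t_0$. Near $t_0$ we have $\pi\ge\psi^2\ge\alpha^2$, with equality at $t_0$. So $\pi-\alpha^2$ is a nonnegative multiple of $(t-t_0)^2$, and $\pi\ge0$ on $\mathbb R$.

The quadratic form on $W$ defined by $Q(a+ty)=\pi(t)$ is therefore positive semidefinite. It touches at $a+t_0y$, and $Q(y)=\lambda$. By (5.2), $\gamma(y)^2\le\kappa\lambda$, which contradicts the choice of $\lambda$. □

## References

[1] A.A. Ahmadi, A. Olshevsky, P.A. Parrilo, J.N. Tsitsiklis. NP-hardness of deciding convexity of quartic polynomials and related problems. *Math. Program.* 137, pp. 453–476, 2013.

[2] K. Ball, E.A. Carlen, E.H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115, pp. 463–482, 1994.

[3] T.F. Banchoff. The spherical two-piece property and tight surfaces in spheres. *J. Differential Geom.* 4, pp. 193–205, 1970.

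[4] P. Jordan, J. von Neumann. On inner products in linear, metric spaces. *Ann. of Math.* 36, pp. 719–723, 1935.

[5] J.B. Lasserre. Optimization on the Euclidean unit sphere. *SIAM J. Optim.* 32, 2022.

[6] J.B. Lasserre. Homogeneous polynomials and spurious local minima on the unit sphere. `arXiv:2010.07066`, 2020.

[7] J.B. Lasserre. Benign cubic and quartic forms on the sphere. `arXiv:2610.31403`, 2026.

[8] E. Levin, J. Kileel, N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. `arXiv:2207.03512`, 2022.

[9] A. Montanari. A Grothendieck-type inequality for local maxima. `arXiv:1603.04064`, 2016.

[10] T. Motzkin. Sur quelques propriétés caractéristiques des ensembles convexes. *Atti Accad. Naz. Lincei Rend.* 21, pp. 562–567, 1935.

[11] M. Trager, K. Kohn, J. Bruna. Pure and spurious critical points: a geometric study of linear networks. `arXiv:1910.01671`, 2019.

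[12] F.A. Valentine. *Convex Sets*. McGraw-Hill, New York, 1964.
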